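# Existence thresholds for the profile empirical likelihood of small and nearly saturated correct submodels with normal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood information criteria impose all $P$ estimating equations on a submodel with only $k$ coefficients, so its profile empirical likelihood may not exist. We ask how many candidate covariates a correct submodel can tolerate in a sample of size $n$. At the true coefficient the answer is known to be about $n/2$. We consider linear regression with normal covariates and independent errors of median zero, whose density is bounded, and is positive and continuous at zero. For $n^{1/4}\ll k\ll n$, profiling raises the threshold to $n/2+\{1+o_p(1)\}(81k/32)^{2/3}n^{1/3}$. For $n^{2/3}\ll n-k\ll n$, with no intercept and finite error variance, the threshold is $n-\{1+o_p(1)\}\pi^2(n-k)^3/(3n^2)$. Neither constant depends on the covariance matrix or the error distribution.

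*Keywords:* Empirical likelihood; Empty set problem; Phase transition; Variable selection

## 1. Introduction

When a regression model is specified only through estimating functions, empirical likelihood (Owen, 2001; Qin and Lawless, 1994) can replace the parametric likelihood in an information criterion. Variyath et al. (2010) constructed their EAIC and EBIC in this way. Every submodel keeps the $P$ estimating equations of the full model, and is therefore over constrained. There may be no value of its coefficients at which the required weights exist. They dealt with this by adding the pseudo-observation of Chen et al. (2008), leaving open when the difficulty actually arises.

Much is known at a fixed parameter value. Tsao (2004) connected the existence of the weights to the formula of Wendel (1962), which has a transition at $P=n/2$. Hjort et al. (2009) studied the likelihood ratio at the true parameter in growing dimension. Sharp transitions are also known for random convex feasibility problems (Amelunxen et al., 2014), including separation in logistic regression (Candès and Sur, 2020). An information criterion, however, needs the weights to exist at *some* parameter value, and this is a non-convex problem. Grendár and Judge (2009) called its failure the empty set problem and gave examples. We know of no result locating its threshold for a regression submodel.

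In this paper, we locate the threshold for correct submodels of a linear model with normal covariates, under mild conditions on the errors, at both ends of the range of $k$. One might expect $k$ free coefficients to pay for about $k$ further equations. When $n^{1/4}\ll k\ll n$, they pay for asymptotically $(81k/32)^{2/3}n^{1/3}$, which is of larger order. When $n-k=o(n)$ and there is no intercept, we obtain a second threshold, with a chisquared law in its critical range. The first constant is computed from the ground state formula for spherical spin glasses (Chen and Sen, 2017).

Section 2 formulates the problem, and Section 3 states the theorems. Other regression models are considered in Section 4, and Section 5 concludes. The proofs of the theorems form the Appendix.

## 2. The existence problem in variable selection

### 2.1. Profile empirical likelihood of a submodel

Let $(y_i,\mathbf x_i)$, $i=1,\ldots,n$, be independent and identically distributed, with $\mathbf x_i\in R^P$. For a submodel $s$ of size $k$, put
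$$g_i=\mathbf x_i\,(y_i-\mathbf x_i^\tau[s]\beta[s]),$$
where $\tau$ denotes transpose. The unadjusted profile log-likelihood ratio is
$$W(s)=\inf_{\beta[s]}\ \inf\Big\{-2\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_{i=1}^n p_i=1,\ \sum_{i=1}^n p_ig_i=0\Big\}.$$
The profile empirical likelihood *exists* if $W(s)<\infty$. The full model has $W=0$. Hence no finite penalty allows an unadjusted criterion to select a submodel whose profile empirical likelihood does not exist.

### 2.2. Residual signs

Taking $v_i$ proportional to $p_i$ times the $i$th residual gives the following restatement.

**Proposition 1.** *$W(s)<\infty$ if and only if there are $\beta[s]$ and $v\in R^n$ such that $\sum_i v_i\mathbf x_i=0$ and $\operatorname{sign}(v_i)=\operatorname{sign}(y_i-\mathbf x_i^\tau[s]\beta[s])$ for every $i$.*

When no residual is zero, the condition says that no linear function of the $P$ covariates separates the positive residuals from the negative ones. The same condition underlies the regression depth of Rousseeuw and Hubert (1999).

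### 2.3. The existence threshold

Let $x_1,\ldots,x_n$ be a list of potential covariates with a nonsingular centered normal distribution. We also allow $x_1\equiv1$ with the others normal, and then say that the model has an intercept. Let $s=\{1,\ldots,k\}$, with $1\le k<n$, be a correct submodel:
$$y=\mathbf x^\tau[s]\beta_0+\varepsilon. \tag{1}$$
The error is independent of the covariates. Its density $f$ and distribution function $F$ do not depend on $n$.

Use the first $P$ covariates as candidates. Increasing $P$ adds constraints, while $W(s)=0$ at $P=k$ and $W(s)=\infty$ almost surely at $P=n$. There is thus a random integer $P^*$ such that
$$W(s)<\infty\quad\text{if and only if}\quad P\le P^*.$$
For given data, enlarging $s$ cannot decrease $P^*$.

Let $P_0$ be the corresponding threshold when $\beta[s]$ is held at $\beta_0$. If the errors have median zero, or there is no intercept, the vectors $\operatorname{sign}(\varepsilon_i)\mathbf x_i$ are symmetric and in general position. Wendel's formula then states that
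$$P_0\sim\text{Binomial}(n-1,1/2). \tag{2}$$
Clearly $P^*\ge P_0$. Our question concerns the size of the difference.

## 3. Asymptotic properties

We begin with submodels that are small compared with the sample.

**Theorem 1.** *In model (1), with or without an intercept, suppose that $F(0)=1/2$, that $f$ is bounded, and that $f$ is positive and continuous at zero.*

(a) *If $k/n\to0$ and $k/n^{1/4}\to\infty$, then in probability*
$$\frac{P^*-n/2}{n^{1/3}k^{2/3}}\to\gamma=\Big(\frac{81}{32}\Big)^{2/3}=1.857\ldots$$

(b) *If $k=O(n^{1/4})$, then $P^*=n/2+O_p(n^{1/2})$.*

With an intercept, the median of the errors can always be absorbed into $\beta_0$. No moment condition is needed. The theorem shows that $n^{1/4}$ is the order of $k$ beyond which profiling moves the threshold out of the window given by (2).

The exponents have the same origin as the cube root rate of Kim and Pollard (1990). Moving the coefficients a distance $t$ changes about $nt$ residual signs. The best direction gains about $(nkt)^{1/2}$ covariates. The new signs are correlated with $\mathbf x[s]$, which loses about $nt^2$. These balance at $t\asymp(k/n)^{1/3}$.

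The main difficulty is to prove that this gain is attained. Gordon's (1988) escape argument bounds $P^*$ from above, but need not be sharp for a non-convex cone. We show that all nearly separating hyperplanes are close to one direction, which can be found without using the observations with small errors. Those observations are then available for choosing the coefficients.

The next theorem treats submodels whose size is close to $n$.

**Theorem 2.** *In model (1) without an intercept, suppose that $E\varepsilon^2<\infty$ and $(n-k)/n\to0$. Put*
$$\Lambda=\frac{\pi^2(n-k)^3}{3n^2}.$$

(a) *If $\Lambda\to\infty$, then $(n-P^*)/\Lambda\to1$ in probability.*

(b) *If $\Lambda\to\lambda\in[0,\infty)$, then $\Pr(n-P^*\le d)\to\Pr(\chi^2_d>\lambda)$ for each fixed integer $d\ge1$.*

In particular, suppose that the full model has a single residual degree of freedom. With probability tending to one, a given set of $o(n^{2/3})$ irrelevant covariates can still be dropped without destroying the empirical likelihood.

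## 4. Examples

Consider the generalized linear model estimating function $g=\mathbf x\,\omega(\mathbf x^\tau\beta)\{y-\mu(\mathbf x^\tau\beta)\}$, with $\omega>0$ and $\mu$ strictly increasing. Proposition 1 holds for the residuals $y_i-\mu(\mathbf x_i^\tau[s]\beta[s])$, because $\omega$ can be absorbed into the weights.

If $y=\mu(\mathbf x^\tau[s]\beta_0+\varepsilon)$, these residuals have the same signs as in model (1), and $P^*$ is unchanged. Theorem 1 therefore covers gamma regression with a log link, an intercept and normal covariates.

If $y$ is binary and $0<\mu<1$, the residual signs do not depend on the coefficients. Profiling then gains nothing, and the empirical likelihood exists for all submodels or for none.

## 5. Conclusions

We have determined when the unadjusted empirical likelihood of a correct submodel ceases to exist, for small and for nearly saturated submodels with normal covariates. Beyond these thresholds, EAIC and EBIC give the submodel a finite score only because of the pseudo-observation.

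We have not determined the threshold when $k/n$ tends to a limit strictly between zero and one. Incorrect submodels, count responses and non-normal covariates are also outside our results. The theorems concern existence, and make no claim about selection consistency in these dimensions.

## Appendix

We write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the entrywise product. Also $z_+=\max(z,0)$ and $z_-=(-z)_+$. A subscript $J$ retains the rows in $J$. An array is *standard* if its entries are independent $N(0,1)$. "With high probability" means with probability tending to one, and $c,C$ denote positive constants.

A triangular transformation of the covariates preserves the span of every initial set of design columns, and hence preserves $P^*$. We may therefore take the design to be $(X,Z)$, with $k$ and $m=P-k$ columns, standard apart from a possible first column of ones. From now on $x_i^\tau$ and $z_i^\tau$ denote the rows of $X$ and $Z$. The residual vector is $\varepsilon-Xb$, where $b=\beta[s]-\beta_0$. Almost surely it is nonzero for all $b$.

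We use nets and the inequalities of Bernstein, Hoeffding and Dudley as in Vershynin (2018). We also use Stiemke's lemma: a subspace meets a closed orthant only at zero if and only if its orthogonal complement meets the interior of that orthant. Five further tools are needed.

**(T1)** Let $G,\xi,\xi'$ be independent and standard, of compatible sizes. For any fixed set of triples $(w,a,t)$, with $t$ real,
$$\Pr\{\inf(\|Gw+a\|+t)<0\}\le2\Pr\big\{\inf\big(\big\|\,\|w\|\xi+a\big\|+w^\tau\xi'+t\big)<0\big\}.$$
This is Gordon's (1985) min–max inequality; see also Thrampoulidis et al. (2015). To obtain this form, write each norm as a maximum over unit vectors $v$, and compare $v^\tau Gw+\|w\|\xi_0$ with $\|w\|v^\tau\xi+w^\tau\xi'$, where $\xi_0$ is an independent $N(0,1)$ variable. The covariances differ by $(\|w\|\|w'\|-w^\tau w')(1-v^\tau v')\ge0$, which vanishes for $w=w'$. Restricting to $\xi_0\le0$ gives the factor 2.

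**(T2)** If $G$ is $n\times j$ and standard, apart from a possible column of ones, then with high probability
$$\|G_J\|^2\le C\{j+|J|\log(en/|J|)\}\quad\text{for all nonempty }J.$$
This is the Gaussian operator norm bound combined with a union bound.

**(T3)** Suppose that a class of sets picks out at most $e^V$ subsets of any $2n$ points, where $V\to\infty$. With high probability, every set in the class contains $np+O\{(npV)^{1/2}+V\}$ sample points, where $p$ is its probability (Boucheron et al., 2005, Theorem 5.1).

**(T4)** If two centered Gaussian vectors of length $M$ have mean squared increments differing by at most $a$, their expected maxima differ by at most $(a\log M)^{1/2}$ (Chatterjee, 2005a, Theorem 1.2).

**(T5)** Let a centered Gaussian field on the unit sphere of $R^k$ have covariance $\psi(a^\tau a')$, where $\psi$ is a fixed polynomial with nonnegative coefficients and $\psi(0)=0$. Its expected maximum, divided by $k^{1/2}$, converges to
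$$\min_\phi\ \frac12\Big\{\psi'(0)\phi(0)+\int_0^1(\psi''\phi+1/\phi)\Big\}. \tag{3}$$
The minimum is over positive, continuous, nonincreasing concave functions on $[0,1]$. This is Theorem 1 of Chen and Sen (2017), with $\phi(q)=L-\int_0^q\alpha$ in their notation. By rotation invariance, the linear term of $\psi$ is asymptotically equivalent to their external field with $h^2=\psi'(0)$.

Our first lemma evaluates the maximum of Lévy's Brownian motion on a sphere. The link between such fields and spin glasses appears in Fyodorov and Sommers (2007) and Klimovsky (2012).

**Lemma 1.** *Let $B$ be a centered Gaussian field on the unit sphere of $R^k$ with $E\{B(a)-B(a')\}^2=\|a-a'\|$. Then $k^{-1/2}E\max B\to\ell=(27/2)^{1/4}$ as $k\to\infty$.*

**Proof.** We may take the covariance to be $\psi(a^\tau a')$, where $\psi(q)=\{1-(1-q)^{1/2}\}/\sqrt2$. Its Taylor coefficients are nonnegative and summable. Let $\psi_j$ be its Taylor polynomial of degree $j$. The field with covariance $\psi-\psi_j$ has mean squared increments at most $\min[\|a-a'\|,4\{\psi(1)-\psi_j(1)\}]$. By Dudley's inequality, its expected maximum divided by $k^{1/2}$ tends to zero as $j\to\infty$, uniformly in $k$. It remains to find the limit of (3) for $\psi_j$.

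At $q_0=2/3$ we have $\psi'(q_0)=q_0\psi''(q_0)$. Since $\psi''(q)=2^{-5/2}(1-q)^{-3/2}$,
$$q_0\psi''(q_0)^{1/2}+\int_{q_0}^1(\psi'')^{1/2}=\ell.$$
The function $\phi(q)=\psi''\{\max(q,q_0)\}^{-1/2}+\eta$ is admissible for $\eta>0$. Letting $\eta\downarrow0$ and using $\psi_j''\le\psi''$ bounds (3) by $\ell$.

Conversely, convexity gives $\psi'(q)\ge q\psi''(q_0)$. Fix $0<\lambda<\psi''(q_0)$. For large $j$ we have $\psi_j'(q)\ge\lambda q$ on $[0,q_0]$. As $\phi$ is positive and nonincreasing, integration by parts gives
$$\psi_j'(0)\phi(0)+\int_0^{q_0}\psi_j''\phi\ge\lambda\int_0^{q_0}\phi.$$
By the arithmetic–geometric mean inequality, (3) is at least $q_0\lambda^{1/2}+\int_{q_0}^1(\psi_j'')^{1/2}$. Let $j\to\infty$ and then $\lambda\uparrow\psi''(q_0)$. □

Lemmas 2–5 assume the conditions of Theorem 1(a). Rescale the errors so that $f(0)=c_0=(2\pi)^{-1/2}$, and put
$$\delta=(k/n)^{1/3},\qquad\Delta=n\delta^2=n^{1/3}k^{2/3},\qquad L=\log(1/\delta).$$
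Then $(nk\delta)^{1/2}=\Delta$, $\ n^{1/2}+kL^2=o(\Delta)$ and $(nkL)^{1/2}=o(n\delta)$.

Let $\sigma_i(b)=1$ if $\varepsilon_i\ge x_i^\tau b$, and $\sigma_i(b)=-1$ otherwise. By Sauer's lemma, $\sigma(b)$ takes at most $(en/k)^k\le e^{CkL}$ values. Let $N(b,b')$ count the entries in which $\sigma(b)$ and $\sigma(b')$ differ. Split the observations into
$$I=\{i:|F(\varepsilon_i)-1/2|\le\delta^{1/2}\},\qquad H=I^c,$$
so that $|I|=\{2+o_p(1)\}n\delta^{1/2}$. Fix $A\ge2$, and call $b$ *local* if $\|b\|\le A\delta$.

**Lemma 2.** *With high probability the following hold uniformly, with $c,C$ independent of $A$.*

(a) *$N(b,b')\le C(n\|b-b'\|+kL)$ for all $b,b'$. For local $b,b'$ with the same intercept coordinate, if any, $N(b,b')=n\|b-b'\|/\pi+o(n\delta)$.*

(b) *$X^\tau\sigma(b)=-2c_0nb+o(n\delta)$ for local $b$. For $\|b\|\ge\delta$, we have $b^\tau X^\tau\sigma(b)/\|b\|\le-cn\min(\|b\|,1)$.*

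(c) *For local $b$, the vectors $\sigma_H(b)$ and $\sigma_H(0)$ differ in fewer than $k$ entries, and $\|X_H^\tau\sigma_H(b)\|=o(n\delta)$.*

**Proof.** We have $|F(t)-1/2-c_0t|\le|t|\,\omega(t)$, with $\omega$ bounded and tending to zero at zero. The variables $x_i^\tau a$, $\|a\|=1$, are uniformly sub-Gaussian. The probability of a sign difference is $E|F(x_i^\tau b)-F(x_i^\tau b')|$. It is at most $C\|b-b'\|$, and equals $2c_0^2\|b-b'\|+o(\delta)$ in the stated local case. Now (T3), with $V=CkL$, gives (a).

Similarly, $M(b)=E\{x_i\sigma_i(b)\}$ is Lipschitz and equals $-2c_0b+o(\|b\|)$, uniformly in the dimension. On a $\delta^3$-net of the unit ball, Hoeffding's inequality and a union bound over net points and directions give
$$\|X^\tau\sigma(b)-nM(b)\|\le C(nkL)^{1/2}.$$
This extends to the whole ball by (a), because $\|X^\tau\{\sigma(b)-\sigma(b')\}\|\le2\|X\|N(b,b')^{1/2}$. It proves (b) for $\|b\|$ below a small constant. The remaining range follows because $a^\tau X^\tau\sigma(ta)$ is nonincreasing in $t$.

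For $i\in H$ we have $|\varepsilon_i|\ge c\delta^{1/2}$. If the signs changed on a set $J\subset H$ of size $k$, then (T2) would give $ck\delta\le\|X_Jb\|^2\le CA^2kL\delta^2$. This is impossible for large $n$. Finally, $\sigma(0)$ consists of independent symmetric signs, independent of $(X,I)$, so $E\|X_H^\tau\sigma_H(0)\|^2\le nk$. Changing $k$ signs alters this vector by at most $2\|X\|k^{1/2}$. □

For $\zeta\in R^n$, define
$$T_\zeta(b)=\frac12\sum_i\zeta_i\{\sigma_i(b)-\sigma_i(0)\}.$$
Let $h$ be a standard vector independent of $(X,\varepsilon)$, and write $T$ for $T_\zeta$ with $\zeta_i=h_i|h_i|$. Let $E'$ denote expectation given $(X,\varepsilon)$, on the event where Lemma 2, (T2) for $X$, and $|I|\le3n\delta^{1/2}$ hold.

**Lemma 3.** *Given $(X,\varepsilon)$, let the $\zeta_i$ be independent, centered and uniformly sub-exponential.*

(a) *For fixed $\rho\in(0,1]$, large $n$ and $\delta\le t\le1$,*
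$$E'\sup_{\|b\|,\|b'\|\le t,\ \|b-b'\|\le\rho t}|T_\zeta(b)-T_\zeta(b')|\le C\{nkt\rho\log(3/\rho)\}^{1/2}+CkL^2.$$

(b) *$E'\sup_b|T_\zeta(b)|\le C(nkL)^{1/2}$. If the $\zeta_i$ are uniformly sub-Gaussian, the same bound holds for $E'\sup_b\|\sum_i\zeta_i\sigma_i(b)x_i\|$.*

(c) *The supremum of $T(b)-2n\|b\|^2/\pi^2$ over local $b$ is $\{\gamma+o_p(1)\}\Delta$. The same value is attained, up to $o_p(\Delta)$, in a deterministic countable set of local points.*

**Proof.** By Bernstein's inequality, the expected maximum of $M$ increments, each involving at most $N$ signs, is at most $C\{(N\log M)^{1/2}+\log M\}$. Chain along nets of mesh $2^{-j}\rho t$, stopping at mesh $\delta^3$. There are $O(L)$ levels. At level $j$,
$$\log M\le Ck\log(3\cdot2^j/\rho),\qquad N\le C(n2^{-j}\rho t+kL).$$
For the final link to an arbitrary point, both $N$ and $\log M$ are $O(kL)$. Summation proves (a). Part (b) follows from a union bound over the $e^{CkL}$ sign vectors, together with a $1/2$-net of directions and $\|X\|\le Cn^{1/2}$.

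For (c), fix $t>0$. Consider a sphere of local points on which the intercept coordinate, if any, is fixed and the remaining coordinates have norm $t\delta$. Take a net of mesh $\rho t\delta$, with at most $(3/\rho)^k$ points. By Lemma 2(c) and (T2) for $h$, the rows in $H$ contribute $O_p(kL)$ to $T$, so we discard them.

We replace $h_i|h_i|$, $i\in I$, by $N(0,3)$ variables, which have the same first two moments. Following Chatterjee (2005b), smooth the maximum to $\lambda^{-1}\log\sum_b e^{\lambda T(b)}$. The smoothing error is $O(k/\lambda)$. The third derivative in each multiplier is $O(\lambda^2)$, so replacing the multipliers one at a time changes the expectation by $O(|I|\lambda^2)$. With $\lambda=\delta^{5/6}$, both errors are $O(\delta^{1/6}\Delta)$.

The resulting Gaussian field has mean squared increments $3n\|b-b'\|/\pi+o(n\delta)$. By (T4), its expected maximum is within $o(\Delta)$ of that of $(3nt\delta/\pi)^{1/2}B$ on the rescaled net. By the Efron–Stein inequality, the maximum before replacement has conditional variance at most $3n=o(\Delta^2)$. Now let $\rho\downarrow0$, using (a) for $T$ and Dudley's inequality for $B$. Lemma 1 shows that the maximum of $T$ on the sphere is
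$$\{\ell(3t/\pi)^{1/2}+o_p(1)\}\Delta.$$

Finitely many such spheres are $\rho\delta$-dense among the local points. Another use of (a) identifies the limit in (c) as
$$\max_{0\le t\le A}\{\ell(3t/\pi)^{1/2}-2t^2/\pi^2\}.$$
The maximizer satisfies $(t/\pi)^6=243/8192$, so $t<2$. The maximum is $6(t/\pi)^2=\gamma$. The nets with $\rho=1,1/2,1/3,\ldots$ on the maximizing sphere supply the countable set. □

For $J\subset\{1,\ldots,n\}$, define
$$D_J(b,u;\xi)=\sum_{i\in J}\{\sigma_i(b)(\xi_i+x_i^\tau u)\}_+^2.$$
Since $(\sigma z)_+^2=(z^2+\sigma z|z|)/2$ for $\sigma=\pm1$, Taylor's formula gives
$$D_J(b,u;\xi)=D_J(0,0;\xi)+\frac12\sum_{J}\xi_i|\xi_i|\{\sigma_i(b)-\sigma_i(0)\}+u^\tau U_J+R_J, \tag{4}$$
where $U_J=\sum_J\{\xi_i+\sigma_i(b)|\xi_i|\}x_i$ and $0\le R_J\le\|X_Ju\|^2$. Let $\xi$ be standard and independent of $(X,\varepsilon)$. For $J=I$ or $H$, Lemma 3(b) and $E|\xi_i|=2c_0$ give
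$$U_J=2c_0X_J^\tau\sigma_J(b)+o_p(n\delta)\quad\text{uniformly over }b\in R^k. \tag{5}$$

**Lemma 4.** *Let $\xi$ be standard and independent of $(X,\varepsilon,h)$. Put $\xi^\theta=h\cos\theta+\xi\sin\theta$, and let $\eta_n\to0$. Uniformly over local $b$, $\|u\|\le\eta_n$ and $0\le\theta\le\eta_n$,*
$$D_H(b,u;\xi)=|H|/2+n\|u\|^2/2+o_p(\Delta+n\|u\|^2), \tag{6}$$
$$D_I(b,u;\xi^\theta)=|I|/2+T(b)-2nu^\tau b/\pi+R_I+o_p(\Delta+n\delta\|u\|), \tag{7}$$
*where $0\le R_I=o_p(n\|u\|^2)$.*

**Proof.** In (4), $D_J(0,0;\xi)=|J|/2+O_p(n^{1/2})$. The second term for $J=H$ is $O_p(kL)$. By (5) and Lemma 2,
$$U_H=o_p(n\delta),\qquad U_I=-2nb/\pi+o_p(n\delta).$$
The bound on $R_I$ follows from (T2).

The $i$th term of $R_H$ equals $(x_i^\tau u)^21\{\sigma_i(0)\xi_i>0\}$ unless $\sigma_i(b)\ne\sigma_i(0)$ or $|\xi_i|\le|x_i^\tau u|$. The number of exceptions is at most
$$k+\#\{i:|\xi_i|\le\eta_n^{1/2}\}+\|Xu\|^2/\eta_n=o_p(n).$$
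By (T2), they contribute $o_p(n\|u\|^2)$. The rows $i\in H$ with $\sigma_i(0)\xi_i>0$ are chosen independently of $X$ and number $n/2+o_p(n)$. Their sample second moment matrix converges to the identity in operator norm, because $k=o(n)$. This proves (6), and also (7) at $\theta=0$.

For each $\theta$, the derivative $\dot\xi^\theta$ is standard and independent of $\xi^\theta$. Differentiate the first two terms of (4), and $U_I$, with respect to $\theta$. The first derivative has expected absolute value $O(n^{1/2})$. The second is $T_\zeta(b)$ with $\zeta_i=2|\xi_i^\theta|\dot\xi_i^\theta1\{i\in I\}$, whose expected local supremum is $O(\Delta)$ by Lemma 3(a). The third has expected supremum norm $O\{(nkL)^{1/2}\}$ by Lemma 3(b). Integration over $[0,\eta_n]$ proves uniformity in $\theta$. □

**Lemma 5.** *Suppose that $m/n\to1/2$ and $j=o(n)$. Let $\mathcal A_j$ be the set of unit vectors $(u,w)$ for which $\sigma(0)\circ(Xu+Zw)$ has at most $j$ positive entries. Then the diameter of $\mathcal A_j$ is $o_p(1)$.*

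**Proof.** Let $l(u,w)$ be the mean of the entries of $\sigma(0)\circ(Xu+Zw)$. We first show that $l=-c_0+o_p(1)$ uniformly on $\mathcal A_{2j}$. Fix $\eta>0$. Let $K$ be the set of $z\in R^n$ with at most $2j$ positive entries and mean $\bar z$ satisfying $|\bar z+c_0|\ge\eta$.

For a unit vector $(u,w)$, put $Y=\sigma(0)\circ(Xu+\|w\|\xi)$. Its entries are independent, symmetric and of variance one. Bernstein's inequality and a net in $R^{k+1}$ give, uniformly,
$$\|Y_+\|^2=n/2+o_p(n),\qquad\big|\overline{Y_-}-c_0\big|\le\|u\|+o_p(1).$$
For $z\in K$, let $J$ index its positive entries. Let $Y^*$ equal $Y$ on $J$ and $\min(Y,0)$ elsewhere. Then, using (T2),
$$\|Y-z\|^2\ge\|Y_+\|^2-\|Y_J\|^2+\|Y^*-z\|^2\ge n/2+n(\eta-\|u\|)_+^2-o_p(n).$$
On the other hand, $(w^\tau\xi')^2\le(1-\|u\|^2)n/2+o_p(n)$. The difference between these two bounds is at least $n\eta^2/3-o_p(n)$. By (T1) applied to $Z$, with high probability no unit $(u,w)$ has $\sigma(0)\circ(Xu+Zw)\in K$. This proves the assertion about $l$.

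If $a,a'\in\mathcal A_j$, their midpoint $a''$ has $l(a'')=-c_0+o_p(1)$ by linearity. Thus $a''\ne0$, and $a''/\|a''\|\in\mathcal A_{2j}$. It follows that $\|a''\|=1-o_p(1)$. Finally, $\|a-a'\|^2=4-4\|a''\|^2$. □

**Proof of Theorem 1.** For (a), fix $\eta\in(0,\gamma)$.

*Upper bound.* Take $P=\lceil n/2+(\gamma+\eta)\Delta\rceil$. Let $S$ consist of the unit vectors $v$ with $X^\tau v=0$ and $\sigma(b)\circ v\ge0$ for some $b$. By Proposition 1, existence requires $Z^\tau v=0$ for some $v\in S$. Write $D=D_I+D_H$. For $v\in S$, its associated $b$, and any $u$,
$$v^\tau h=v^\tau(h+Xu)\le D(b,u;h)^{1/2}.$$
For local $b$, choose $u=2b/\pi$. Lemmas 3 and 4, with $h$ in place of $\xi$ in (6), give
$$D(b,u;h)=n/2+T(b)-2n\|b\|^2/\pi^2+o_p(\Delta)\le n/2+\{\gamma+o_p(1)\}\Delta.$$

For $\|b\|>A\delta$, put $t=\min(\|b\|,1)$ and $u=c_1tb/\|b\|$, with $c_1$ small. By (4), (5) and Lemma 2(b), with high probability
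$$D(b,u;h)\le D(0,0;h)+T(b)-c_2nt^2,$$
where $c_2>0$ does not depend on $A$. Apply Lemma 3(a) on dyadic shells up to radius one, and Lemma 3(b) beyond. This gives
$$E'\sup_{\|b\|>A\delta}\frac{|T(b)|}{nt^2}\le CA^{-3/2}+o(1).$$
Since $A$ is arbitrary, with high probability
$$\sup_{v\in S}v^\tau h\le\{n/2+(\gamma+\eta/2)\Delta\}^{1/2}.$$
Now $m^{1/2}$ exceeds this bound by an amount tending to infinity. Applying (T1) to $Z^\tau$, with $\xi'=-h$, shows that $\inf_S\|Z^\tau v\|\ge1$ with high probability. Hence $P^*<P$.

*Lower bound.* Take $P=\lfloor n/2+(\gamma-\eta)\Delta\rfloor$ and $A=2$. Since $m-n/2\gg n^{1/2}$, Wendel's formula gives, with high probability, a unit vector $\hat w$ such that $\sigma_H(0)\circ Z_H\hat w\le0$. Choose it as a function of $(\varepsilon,Z_H)$, using a fixed unit vector if none exists.

Put $h_I=Z_I\hat w$, and complete $h$ with independent standard entries. Then $h$ is standard and independent of $(X,\varepsilon,Z_H)$. We may write
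$$Z_Iw=h_I\hat w^\tau w+\tilde Zw^\perp,\qquad w^\perp=w-\hat w\hat w^\tau w,$$
where $\tilde Z$ is standard given $(X,\varepsilon,Z_H,h)$. By Lemma 3(c), there is a local $\hat b=\hat b(X,\varepsilon,h)$ with
$$T(\hat b)-2n\|\hat b\|^2/\pi^2=\{\gamma+o_p(1)\}\Delta. \tag{8}$$
It lies in a deterministic countable set, so almost surely none of its residuals vanishes.

Suppose that the weights do not exist at $\hat b$. Stiemke's lemma then gives $(u,w)\ne0$ with $\sigma(\hat b)\circ(Xu+Zw)\le0$. With high probability, both its normalization and $(0,\hat w)$ lie in $\mathcal A_j$ for $j=\lceil3n\delta^{1/2}\rceil$. By Lemma 5 there is a deterministic $\eta_n\to0$ such that, with high probability, any such vector can be rescaled to satisfy
$$\|w\|=1,\qquad\|u\|\le\eta_n,\qquad\angle(w,\hat w)\le\eta_n. \tag{9}$$
Put $\alpha_J=(|J|/n)^{1/2}$ and $Q_J(u,w)=\|\{\sigma_J(\hat b)\circ(X_Ju+Z_Jw)\}_+\|$. It suffices to prove that the infimum of $\alpha_HQ_H+\alpha_IQ_I$ over (9) is positive with high probability.

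First apply (T1) to $\tilde Z$, writing $Q_I$ as a distance to an orthant. This replaces $Q_I$ by $D_I(\hat b,u;\xi^\theta)^{1/2}+(w^\perp)^\tau\xi'$, where $\theta=\angle(w,\hat w)$. Since $\hat w^\tau\xi'=O_p(1)$, it is enough to show that
$$\inf\big\{\alpha_HQ_H(u,w)+\alpha_ID_I(\hat b,u;\xi^\theta)^{1/2}+\alpha_Iw^\tau\xi'\big\}\to\infty \tag{10}$$
in probability. Here we have enlarged the domain, letting $\|u\|\le\eta_n$, $0\le\theta\le\eta_n$ and $\|w\|=1$ vary separately.

The vector $\hat w$ no longer occurs in (10), and $Z_H$ is standard given $(X,\varepsilon,h,\xi_I,\xi')$. We can therefore apply (T1) again, now to $Z_H$. This replaces the left side of (10) by
$$\inf_{u,\theta}\big\{\alpha_HD_H(\hat b,u;\xi)^{1/2}+\alpha_ID_I(\hat b,u;\xi^\theta)^{1/2}\big\}-\|\alpha_H\xi''+\alpha_I\xi'\|, \tag{11}$$
with $\xi''$ a further independent standard vector. The last norm is $m^{1/2}+O_p(1)$.

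By Lemma 4, $D_J\ge|J|/2+a_J$, where uniformly
$$a_H=n\|u\|^2/2+o_p(\Delta+n\|u\|^2),$$
$$a_I=T(\hat b)-2n\|u\|\|\hat b\|/\pi+o_p(\Delta+n\delta\|u\|).$$
The inequality $(1+x)_+^{1/2}\ge1+x/2-x^2/2$ yields
$$\alpha_JD_J^{1/2}\ge(2n)^{-1/2}\big(|J|+a_J-2a_J^2/|J|\big).$$
Both terms $a_J^2/|J|$ are $o_p(\Delta+n\|u\|^2)$, because $|I|\gg\Delta$ and $\eta_n\to0$. Minimize the resulting quadratic in $\|u\|$ and use (8). Then (11) is at least
$$(n/2)^{1/2}+\frac{\{\gamma-o_p(1)\}\Delta}{(2n)^{1/2}}-m^{1/2}-O_p(1)\ \ge\ \frac{\{\eta-o_p(1)\}\Delta}{(2n)^{1/2}}.$$
This tends to infinity in probability. Hence $P^*\ge P$ with high probability, which proves (a).

For (b), the lower bound follows from (2). For the upper bound, take any $\omega_n\to\infty$. Choose $k'\ge k$ satisfying the conditions of (a), with $n^{1/3}(k')^{2/3}=o(\omega_nn^{1/2})$. Monotonicity in $k$ gives $\Pr(P^*>n/2+\omega_nn^{1/2})\to0$. □

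**Proof of Theorem 2.** Put $r=n-k$, $d=n-P$ and $t_0=n/(\pi r)$. Then $t_0\to\infty$ and $t_0^2\Lambda=r/3$. Assume that $1\le d=O(\Lambda)$, so that $d=O(n/t_0^3)=o(r)$. We show that, for every $\eta\in(0,1)$,
$$\Pr\{\chi^2_d\ge(1+\eta)\Lambda\}-o(1)\le\Pr\{W(s)<\infty\}\le\Pr\{\chi^2_d>(1-\eta)\Lambda\}+o(1). \tag{12}$$
The middle event is $\{n-P^*\le d\}$. Hence (12) gives (a), and gives (b) for $\lambda>0$. The case $\lambda=0$ then follows by monotonicity in $k$.

The nested subspaces $\mathcal L=\ker(X,Z)^\tau$ and $\mathcal M=\ker X^\tau$ have a rotation invariant joint law and are independent of $\varepsilon$. We may represent them as the column spaces of $\Gamma_1$ and $(\Gamma_1,\Gamma_2)$, where $\Gamma_1$ and $\Gamma_2$ are independent and standard, with $d$ and $r-d$ columns. Existence means that $\varepsilon+q$ has the signs of a vector in $\mathcal L$ for some $q\in\mathcal M^\perp$.

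Put $e=\varepsilon/\|\varepsilon\|$ and $h=\Gamma_1^\tau e$, so that $\|h\|^2\sim\chi^2_d$. For a unit vector $a\in R^d$, let $v=\Gamma_1a$, and let $\sigma$ be its sign vector, with zeros counted as positive. Define
$$K_a=\{z:\sigma\circ z\ge0,\ e^\tau z=0\}.$$
Let $\xi$ be an independent standard vector. We claim that, uniformly in $a$ and in $\kappa$ over compact subsets of $(0,\infty)$,
$$r^{-1}\operatorname{dist}^2(\xi+\kappa t_0v,K_a)=\frac2{3\kappa}+\frac{\kappa^2(h^\tau a)^2}{3\Lambda}+o_p(1). \tag{13}$$

*Proof of (13).* Write $t=\kappa t_0$ and $Y=\xi+tv$. For fixed $a$, the terms of $\|(\sigma\circ Y)_-\|^2$ are independent copies of $(\xi_1-t|\xi_2|)_+^2$. Their mean is asymptotic to
$$\frac{2c_0E(\xi_1)_+^3}{3t}=\frac{2}{3\pi t},$$
and their $p$th moment is at most $C^pp!/t$. By Bernstein's inequality, a deviation of the sum by a fixed multiple of $r$ has probability at most $e^{-cr}$. A $t_0^{-3}$-net of the unit sphere has logarithmic size $O(d\log t_0)=o(r)$.

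By (T3), moving $a$ to its nearest net point changes $O(nt_0^{-3}\log t_0)$ signs. By (T2), this changes $\sigma\circ\xi$ by $o_p(r^{1/2})$ in norm. It changes $tv$ by $O_p(n^{1/2}t_0^{-2})=o_p(r^{1/2})$. Since $\sigma_iY_i=\sigma_i\xi_i+t|v_i|$, we obtain
$$\|(\sigma\circ Y)_-\|^2=2r/(3\kappa)+o_p(r) \tag{14}$$
uniformly in $a$. Monotonicity in $\kappa$ makes this locally uniform in $\kappa$.

For $|\mu|\le n^{1/2}$, write the projection of $Y-\mu e$ onto the orthant $\{\sigma\circ z\ge0\}$ as $z(\mu)=Y-\mu e+\nu(\mu)$. The correction $\nu(\mu)$ is supported on
$$J=\{i:|v_i|\le t^{-1/2}\}\cup\{i:|\xi_i|+n^{1/2}|e_i|>t^{1/2}\}.$$
By (T3) for slabs and Markov's inequality, $|J|=o_p(n)$ uniformly. Since $E\varepsilon^2<\infty$, it follows that $\|e_J\|=o_p(1)$. Also $\|\nu(\mu)-\nu(0)\|\le|\mu|\|e_J\|$, and $\|\nu(0)\|^2$ is given by (14). Therefore
$$e^\tau z(\mu)=t\,h^\tau a-\mu+o_p(r^{1/2}+|\mu|).$$
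This continuous function has a zero at some $\mu=t\,h^\tau a+o_p(r^{1/2})=O_p(r^{1/2})$. At that zero, $z(\mu)$ is the projection of $Y$ onto $K_a$, and
$$\|Y-z(\mu)\|^2=\mu^2+\|\nu(0)\|^2+o_p(r).$$
This proves (13).

*Upper bound in (12).* Suppose that $\|h\|^2\le(1-\eta)\Lambda$. By (2), the probability of existence with $q=0$ tends to zero. Let $S$ consist of the unit vectors $q$ such that, for some unit $a$, we have $q^\tau\Gamma_1a=0$ and $q^\tau z\ge0$ on $K_a$. This set depends only on $(\Gamma_1,\varepsilon)$. Existence with $q\ne0$ implies that $q/\|q\|\in S$ and $\Gamma_2^\tau q=0$. For every $q\in S$, (13) with $\kappa=1$ gives
$$-q^\tau\xi\le\operatorname{dist}(\xi+t_0v,K_a)\le\{1-\eta/3+o_p(1)\}^{1/2}r^{1/2}.$$
Since $\Gamma_2^\tau$ has $r-o(r)$ rows, (T1) shows that $\inf_S\|\Gamma_2^\tau q\|>0$, except on an event of vanishing probability.

*Lower bound in (12).* Suppose that $\omega=\|h\|^2/\Lambda\ge1+\eta$, and note that $\omega=O_p(1)$. Take $a=h/\|h\|$. The function $2/(3\kappa)+\kappa^2\omega/3$ has minimum $\omega^{1/3}$ on $(0,\infty)$, attained at $\kappa=\omega^{-1/3}$. The left side of (13) is convex in $\kappa$ on the whole real line. Hence
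$$\inf_{t\in R}\operatorname{dist}(\xi+tv,K_a)\ge\{(1+\eta)^{1/6}-o_p(1)\}r^{1/2}. \tag{15}$$

Complete $a$ to an orthogonal matrix $(a,Q)$ depending only on $h$. Let $\tilde h\in R^{d-1}$ be an independent standard vector. Since $e^\tau\Gamma_1Q=0$, the $n\times(r-1)$ matrix
$$G=(\Gamma_1Q+e\tilde h^\tau,\ \Gamma_2)$$
is standard given $(\varepsilon,v)$. A nonzero vector in $\mathcal M\cap K_a$ cannot be a multiple of $v$, because $e^\tau v=\|h\|>0$. After rescaling, it would give $t\in R$ and a unit vector $w$ with
$$\operatorname{dist}(Gw+tv,K_a)\le\|\tilde h\|=o_p(r^{1/2}).$$
By (T1) and (15), this has vanishing probability.

Thus $\mathcal M\cap K_a=\{0\}$, except on an event of vanishing probability. Almost surely $v$ has no zero entry. Stiemke's lemma, applied to $\mathcal M\cap e^\perp$, gives a vector $t\varepsilon+q$, with $q\in\mathcal M^\perp$, having exactly the signs of $v$. Its inner product with $v$ is positive and equals $t\|\varepsilon\|\|h\|$, so $t>0$. Then $\varepsilon+q/t$ is a residual vector satisfying Proposition 1. This proves (12). □
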